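\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title[A short proof of the LIL for $U$-statistics]
{A Short Proof of the Law of the Iterated Logarithm for $U$-Statistics of
Weakly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling and Wendler obtained an almost sure rate for degenerate $U$-statistics
of weakly dependent data and deduced the law of the iterated logarithm in the
nondegenerate case. We give a short proof of both theorems, covering all their
dependence and continuity conditions. Second moments are computed only over
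rectangles of indices, by means of a single coupling lemma.
\end{abstract}
\maketitle

\section{Introduction}

Random variables $T_n$ with $\Var(T_n)\to\infty$ obey the law of the iterated
logarithm (LIL) if, for both choices of the sign,
\[
 \limsup_{n\to\infty}\frac{\pm T_n}{\sqrt{2\Var(T_n)\log\log\Var(T_n)}}=1
 \qquad\text{a.s.}
\]
For partial sums of stationary sequences this property is well understood.
Philipp and Stout (1975 \cite{PS}) treated functionals of mixing processes,
Rio (1995 \cite{Rio}) found a sharp condition under strong mixing, and Cuny
(2015 \cite{Cuny}) gave a criterion that applies in both settings. Dehling and
Wendler (2009 \cite{DW}) passed from partial sums to $U$-statistics. The
purpose of this note is to simplify the proof of their results.

Let $(X_t)_{t\in\Z}$ be a real stationary process with marginal law $F$.
Indexing by $\Z$ is no restriction. A symmetric measurable kernel
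$h:\R^2\to\R$ gives rise to the $U$-statistic
\[
 U_n(h)=\binom n2^{-1}T_n,\qquad T_n=\sum_{1\le i<j\le n}h(X_i,X_j).
\]
We take $h$ to be centered, that is, $\iint h\,dF\,dF=0$. With
$h_1(x)=\int h(x,y)\,dF(y)$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)$, the
decomposition of Hoeffding (1948 \cite{Hoe}) reads
\begin{equation}\label{hoef}
 T_n=(n-1)S_n+Q_n,\quad S_n=\sum_{i=1}^nh_1(X_i),\quad
 Q_n=\sum_{1\le i<j\le n}h_2(X_i,X_j).
\end{equation}
The kernel $h_2$ is degenerate: $\int h_2(x,y)\,dF(x)=0$ for $F$-almost all
$y$. The task is to show that $Q_n$ is negligible.

Dependence between two $\sigma$-fields is measured by
\begin{align*}
 \alpha(\mathcal A,\mathcal B)&=\sup_{A\in\mathcal A,\,B\in\mathcal B}
   |P(A\cap B)-P(A)P(B)|,\\
 \beta(\mathcal A,\mathcal B)&=\frac12\sup\sum_{i,j}
   |P(A_i\cap B_j)-P(A_i)P(B_j)|,
\end{align*}
where the second supremum runs over finite partitions $(A_i)$ in $\mathcal A$
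and $(B_j)$ in $\mathcal B$. For $\mathcal A=\sigma(X_t:t\le0)$ and
$\mathcal B=\sigma(X_t:t\ge k)$ we get the coefficients
$\alpha(k)\le\beta(k)$ of the process. They do not change when time is
reversed. Strong mixing means $\alpha(k)\to0$, and absolute regularity means
$\beta(k)\to0$.

\begin{definition}
Let $(Z_t)_{t\in\Z}$ be a real stationary process. A sequence
$X_t=f(Z_t,Z_{t+1},\dots)$ is an $r$-approximating functional of $(Z_t)$ with
constants $a_l\to0$ if $\|X_1-E(X_1\mid Z_0,\dots,Z_l)\|_r\le a_l$ for all
$l\ge0$.
\end{definition}

The usual approach to $Q_n$ goes back to Yoshihara (1976 \cite{Yos}). One
bounds $E[h_2(X_i,X_j)h_2(X_k,X_l)]$ for every arrangement of the four
indices, by making the earliest or the latest variable independent of the
others. In \cite{DW} this takes three covariance inequalities. Yoshihara's
covers absolute regularity. The one for strong mixing \cite{DW2} rests on a
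coupling of Bradley (1983 \cite{Bra}), and the one for functionals on a
coupling of three sequences due to Borovkova, Burton and Dehling (2001
\cite{BBD}). The last two involve a truncation of the kernel and a separate
argument for each of the two continuity conditions below. A weighted chaining
argument then gives the almost sure bound. Among later papers, Wendler
\cite{Wen} has variants for bounded kernels, and Giraudo \cite{Gir1,Gir2} has
maximal inequalities under absolute regularity.

We expand second moments only for sums over rectangles $I\times J$, with $I$ to
the left of $J$. One coupling construction and H\"older's inequality handle
these sums under all the hypotheses, without truncation. The triangle
inequality then takes us from rectangles to $\max_{m\le n}|Q_m|$. This costs
one logarithm, which chaining would lose anyway. Products with $i<j<k<l$ never
have to be estimated, and Section~3 shows that the usual bound for them can
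fail.

Several ideas are borrowed. The coupling is built on Berbee's lemma
\cite{Ber}, and the discretization under strong mixing is Bradley's
\cite{Bra}. H\"older's inequality is used in a similar way by B\"ucher and
Staud \cite{BS}. Moment bounds over rectangles are familiar from two-sample
$U$-statistics \cite{DFGW}. Lemma~\ref{tri} combines the Rademacher--Menshov
argument with the dyadic dissection of a triangle into squares, known from
work on the triangular projection; see Kwapie\'n and Pe{\l}czy\'nski
\cite{KP}.

It remains to state the conditions on the kernel. Call a pair $(X,Y)$
\emph{admissible} if its law is $F\otimes F$ or that of $(X_i,X_j)$ for some
$i\ne j$.

\begin{definition}
A kernel $h$ has uniform $p$-moments if $E|h(X,Y)|^p$ is bounded over all
admissible pairs.
\end{definition}

\begin{definition}\label{cont}
A kernel $h$ is $P$-Lipschitz continuous \cite{DW2} if, for some $L$,
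\begin{equation}\label{lip}
 E\big[|h(X,Y)-h(X',Y)|\,\one_{\{|X-X'|\le\varepsilon\}}\big]\le L\varepsilon
\end{equation}
for all $\varepsilon>0$ and all admissible pairs $(X,Y)$, $(X',Y)$. It
satisfies the variation condition \cite{DK} if, for some $L$ and all
$\varepsilon>0$, the oscillation of $h$ on the closed disc of radius
$\varepsilon$ around a random point with law $F\otimes F$ has expectation at
most $L\varepsilon$.
\end{definition}

\noindent\textbf{Remark.} Either condition gives \eqref{lip} whenever $(X,Y)$
is admissible and $(X',Y)$ has law $F\otimes F$. For the variation condition,
take the disc around $(X',Y)$. We use nothing else, so the two conditions need
not be distinguished. As in the proofs in \cite{DW}, the variable replaced in
\eqref{lip} may be the earlier or the later one of its pair. The final remark
of the paper shows that this convention is harmless.

\section{Main Results}

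We fix $\delta>0$ and write $p=2+\delta$.

\begin{theorem}\label{th1}
Let $h_2$ be a degenerate kernel with uniform $p$-moments and let $\tau\ge0$.
Assume one of the following.
\begin{enumerate}
\item[(i)] $(X_t)$ is absolutely regular, with
$\sum_{k\le n}k\beta(k)^{\delta/p}=O(n^\tau)$.
\item[(ii)] $(X_t)$ is strongly mixing, $E|X_1|^\gamma<\infty$ for some
$\gamma>0$, and
\[
 \sum_{k\le n}k\alpha(k)^\kappa=O(n^\tau),\qquad
 \kappa=\frac{2\gamma\delta}{3\gamma\delta+\delta+5\gamma+2}.
\]
\item[(iii)] $(X_t)$ is a $1$-approximating functional, with constants $a_l$,
of an absolutely regular process $(Z_t)$ with coefficients $\beta(k)$, and
\[
 \sum_{k\le n}k\big(\beta(k)^{\delta/p}+A_k^{\delta/p}\big)=O(n^\tau),\qquad
 A_k=\Big(2\sum_{l\ge k}a_l\Big)^{1/2}.
\]
\end{enumerate}
In cases (ii) and (iii), assume also that $h_2$ satisfies one of the two
conditions in Definition~\ref{cont}. Then
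\begin{equation}\label{max}
 \Big\|\max_{m\le n}|Q_m|\Big\|_2=O\big(n^{1+\tau/2}\log n\big)
\end{equation}
and
\[
 \frac{n^{1-\tau/2}}{(\log n)^{3/2}\log\log n}\,U_n(h_2)\longrightarrow0
 \qquad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{th2}
Let $h$ be a centered kernel with uniform $p$-moments, and let $(X_t)$ and
$h_2$ satisfy the hypotheses of Theorem~\ref{th1} with some $\tau<1$. In case
(iii), assume also that $(h_1(X_t))$ is a $2$-approximating functional of
$(Z_t)$ with constants $b_l$ such that $\sum_{l\ge1}b_l/\sqrt l<\infty$. If
\[
 \sigma^2=\sum_{t\in\Z}\Cov\big(h_1(X_0),h_1(X_t)\big)>0,
\]
then $(T_n)$ obeys the LIL.
\end{theorem}

\noindent\textbf{Remark.} These statements contain Theorems 1 and 2 of
\cite{DW}. Note that $h_2$ inherits uniform $p$-moments from $h$ by Jensen's
inequality. In case (iii), Theorem~2 of \cite{DW} has the same condition on
$A_k$ but asks for more otherwise, namely $\beta(n)=O(n^{-168p/\delta})$ and
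$p$-approximation of $(h_1(X_t))$ with $b_n=O(n^{-2-7/\delta})$.

\section{An example with the doubling map}

This section is not needed for the proofs. It explains why products with
$i<j<k<l$ are best avoided.

Let $Z_t$ be independent fair bits and $X_t=\sum_{k\ge0}2^{-k-1}Z_{t+k}$. Then
$X_{t+1}=\varphi X_t$ a.s., where $\varphi x=2x\bmod1$. Put
\[
 r=\one_{[0,1/2)}-\one_{[1/2,1)},\qquad
 g(x)=\sum_{m\ge2}m^{-2}\,r(\varphi^2x)\,r(\varphi^{m+2}x).
\]
Set $h_2(x,\varphi x)=h_2(\varphi x,x)=g(x)$ for $x\in[0,1)$ with
$\varphi^2x\ne x$, and $h_2(x,y)=r(x)r(y)$ at all other points. This kernel is
bounded and degenerate. It is locally constant off finitely many line
segments, so it satisfies the variation condition. As the $r(X_t)$ are
independent fair signs,
\[
 E\big[h_2(X_1,X_2)\,h_2(X_3,X_{3+m})\big]=m^{-2},\qquad m\ge2.
\]
Here $\beta(k)=0$ for $k\ge1$ and we may take $a_l=2^{-l}$, so
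\cite[Lemma~4.3]{DW} would give exponential decay in $m$. That lemma therefore
fails as stated under the variation condition. The proof below shows that the
theorems drawn from it are nevertheless true.

\section{Preliminary results}

Assume the hypotheses of Theorem~\ref{th1}. Let $q=p/(p-1)$ and
$\G_s=\sigma(X_t:t\ge s)$. Constants $C$ depend only on the process, the
kernel and the parameters in the theorem. We enlarge the probability space
when necessary. Put
\[
 \rho(m)=(m+1)^{-3}+
 \begin{cases}
 \beta(m)^{\delta/p}&\text{in case (i)},\\
 \alpha(m)^\kappa&\text{in case (ii)},\\
 \beta(\lfloor m/2\rfloor)^{\delta/p}+A_{\lfloor m/2\rfloor}^{\delta/p}
   &\text{in case (iii)}.
 \end{cases}
\]
Then $\rho$ is positive and nonincreasing, $\rho(0)\ge1$, and
\begin{equation}\label{rho}
 \sum_{a,b=0}^n\rho(a\vee b)=\sum_{m=0}^n(2m+1)\rho(m)\le Cn^\tau,
 \qquad n\ge1.
\end{equation}

We use Berbee's lemma \cite{Ber}: if $V$ takes values in a Polish space and
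$\G$ is a $\sigma$-field, there is a copy $V^*$ of $V$, independent of $\G$,
with $P(V\ne V^*)=\beta(\sigma(V),\G)$.

\begin{lemma}\label{rep}
For $s\in\Z$ and $m\ge1$ there is a copy $(X_t^*)$ of the process $(X_t)$,
independent of $\G_{s+m}$, with the following property. Let $t=s$, or in case
(iii) any $t\le s$. If $(X_t,Y)$ is admissible and $Y$ is independent of
$X_t^*$, then
\[
 \|h_2(X_t,Y)-h_2(X_t^*,Y)\|_q\le C\rho(m).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\rho(m)^{(1+\delta)/\delta}$ and $\eta=\rho(m)^{p/\delta}$.
Apply Berbee's lemma to $\G=\G_{s+m}$ and a variable $V$ chosen below. Using
fresh randomness, draw $(X_t^*)$ from the conditional law of $(X_t)$ given $V$,
evaluated at $V^*$. Then $(V^*,(X_t^*))$ is a copy of $(V,(X_t))$ independent
of $\G$. We choose $V$ so that
\begin{equation}\label{good}
 B=\{V=V^*,\ |X_t-X_t^*|\le\varepsilon\}\quad\text{satisfies}\quad
 P(B^c)\le C\eta.
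\end{equation}

In case (i), take $V=X_s$. Then $P(B^c)\le\beta(m)\le\eta$.

In case (ii), let $u=\eta^{-1/\gamma}$, so that $P(|X_s|>u)\le C\eta$. Cut
$[-u,u]$ into intervals of length at most $\varepsilon$ and add the complement
as one more cell, using $N\le Cu/\varepsilon$ cells in all. Let $V$ be the
cell containing $X_s$, and put $d_v=P(V=v\mid\G)-P(V=v)$. The Cauchy--Schwarz
and Khintchine inequalities give
\[
 \sum_v|d_v|\le\Big(N\sum_vd_v^2\Big)^{1/2}
 \le\sqrt{3N}\;2^{-N}\sum_{e\in\{\pm1\}^N}\Big|\sum_ve_vd_v\Big|.
\]
Each signed sum equals $2(P(A\mid\G)-P(A))$ for some $A\in\sigma(V)$, so its
$L^1$ norm is at most $4\alpha(m)$. Moreover
\begin{equation}\label{kappa}
 \frac1\kappa=\frac p\delta+\frac{1+\delta}{2\delta}+\frac p{2\gamma\delta},
\end{equation}
so that $\alpha(m)\le\rho(m)^{1/\kappa}=\eta\sqrt{\varepsilon/u}$. Thus
\[
 P(V\ne V^*)=\frac12\sum_vE|d_v|\le2\sqrt{3N}\,\alpha(m)\le C\eta,
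\]
and \eqref{good} follows.

In case (iii), let $w=\lfloor m/2\rfloor$ and $V=(Z_k)_{k\le s+w}$. Since
$\G\subset\sigma(Z_k:k\ge s+m)$, we have $P(V\ne V^*)\le\beta(w)\le\eta$. For
$t\le s$ there is a function $g_t$ with
$E|X_t^*-g_t(V^*)|=E|X_t-g_t(V)|\le a_w$. Hence
\[
 E\big[|X_t-X_t^*|\one_{\{V=V^*\}}\big]\le2a_w\le A_w^2\le\eta^2
 \le C\eta\varepsilon,
\]
and Markov's inequality gives \eqref{good}.

Now let $\Delta=h_2(X_t,Y)-h_2(X_t^*,Y)$. We have $\|\Delta\|_p\le C$ and
$\|\Delta\one_B\|_1\le C\varepsilon$. The latter follows from \eqref{lip} in
cases (ii) and (iii), while $\Delta\one_B=0$ in case (i). By H\"older's
inequality,
\begin{equation}\label{hol}
 \|\Delta\|_q\le
 \|\Delta\one_B\|_1^{\frac\delta{1+\delta}}\|\Delta\|_p^{\frac1{1+\delta}}
 +P(B^c)^{\delta/p}\|\Delta\|_p\le C\rho(m).
\end{equation}
\end{proof}

Write $H_{ij}=h_2(X_i,X_j)$. For intervals of integers $I<J$, meaning that $I$
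lies entirely to the left of $J$, put
\[
 R(I,J)=\sum_{i\in I}\sum_{j\in J}H_{ij}.
\]

\begin{lemma}\label{rect}
For all intervals $I<J$ in $\{1,\dots,n\}$, we have
$E\,R(I,J)^2\le Cn^\tau|I||J|$.
\end{lemma}

\begin{proof}
Let $i,k\in I$ and $j,l\in J$. The three gaps between these indices are
\[
 a=|i-k|,\qquad b=(j\wedge l)-(i\vee k)\ge1,\qquad c=|j-l|.
\]
We claim that
\begin{equation}\label{cov}
 |EH_{ij}H_{kl}|\le C\rho(a)\qquad\text{and}\qquad
 |EH_{ij}H_{kl}|\le C\big(\rho(b)+\rho(c)\big).
\end{equation}
The first bound is trivial if $a=0$, and the second if $c=0$. All factors
below are bounded in $L^p$, so by H\"older's inequality each use of
Lemma~\ref{rep} in one factor changes the expectation by at most $C\rho(m)$.

For the first bound we may assume $i<k$. Replace $X_i$ by $X_i^*$, taking
$s=i$ and $m=a$. Since $X_i^*$ is independent of $(X_j,X_k,X_l)$ and $h_2$ is
degenerate, the new expectation is zero.

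In cases (i) and (ii), the hypotheses are invariant under time reversal. The
same argument therefore gives the bound $C\rho(c)$.

In case (iii), assume $j<l$. First replace $(X_i,X_k)$ by
$(Y,Y')=(X_i^*,X_k^*)$, taking $s=i\vee k$ and $m=b$. At a cost of $C\rho(b)$
we arrive at
\[
 E\big[h_2(Y,X_j)\,h_2(Y',X_l)\big],
\]
with $(Y,Y')$ independent of $(X_j,X_l)$. Next take $X_j^*$ from
Lemma~\ref{rep} with $s=j$ and $m=c$. The last expectation depends only on the
laws of the two pairs, so we may take $(Y,Y')$ independent of
$(X_j,X_j^*,X_l)$. Replacing $X_j$ by $X_j^*$ then costs $C\rho(c)$. It makes
the expectation zero, because $X_j^*$ is independent of $(Y,Y',X_l)$. This
proves \eqref{cov}.

Since $\rho$ is nonincreasing, \eqref{cov} implies
\[
 |EH_{ij}H_{kl}|\le C\rho(a\vee b)+C\rho(a\vee c).
\]
Fix $i\vee k\in I$ and $j\vee l\in J$. Then each of $(a,b)$ and $(a,c)$
determines $(i,j,k,l)$ up to four choices, and \eqref{rho} completes the
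proof.
\end{proof}

The next lemma holds for any array of square integrable random variables
$H_{ij}$, with $Q_m=\sum_{1\le i<j\le m}H_{ij}$.

\begin{lemma}\label{tri}
Let $n=2^r$. If $\|R(I,J)\|_2\le D\sqrt{|I||J|}$ for all intervals $I<J$ in
$\{1,\dots,n\}$, then $\big\|\max_{m\le n}|Q_m|\big\|_2\le\frac32Dnr$.
\end{lemma}

\begin{proof}
Let $J$ range over the dyadic intervals, obtained from $\{1,\dots,n\}$ by
repeated halving. Write $J^-$, $J^+$ for the halves of $J$, and put
$J^<=\{1,\dots,\min J-1\}$. The binary expansion of $m$ splits $\{1,\dots,m\}$
into dyadic intervals of distinct lengths, which we call pieces. The pairs
$i<j$ lying in different pieces contribute to $Q_m$ the sum of $R(J^<,J)$ over
the pieces $J$. A pair within one piece lies in $J^-\times J^+$ for exactly one
dyadic $J$, and this $J$ is contained in the piece. So these pairs contribute
the sum of $R(J^-,J^+)$ over all such $J$. Hence
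\[
 \max_{m\le n}|Q_m|\le
 \sum_{d=0}^{r-1}\Big(\sum_{|J|=2^d}R(J^<,J)^2\Big)^{1/2}
 +\sum_{d=1}^r\sum_{|J|=2^d}|R(J^-,J^+)|.
\]
For each $d$ the lengths $|J|$ add up to $n$. Thus each $d$ contributes at
most $Dn$ to the $L^2$ norm of the first sum, and at most $Dn/2$ to that of
the second.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{rect}, we can apply Lemma~\ref{tri} with $D=Cn^{\tau/2}$. This
gives \eqref{max} for powers of two, and hence for all $n$. Put
$\lambda_n=n^{1+\tau/2}(\log n)^{3/2}\log\log n$. Then
\[
 E\sum_{r\ge3}\ \max_{2^{r-1}<n\le2^r}\frac{Q_n^2}{\lambda_n^2}
 \le C\sum_{r\ge3}\frac1{r\log^2r}<\infty.
\]
So $Q_n/\lambda_n\to0$ a.s., which is the second assertion.
\end{proof}

Theorem~\ref{th2} includes the LIL for ordinary partial sums, by taking
$h(x,y)=g(x)+g(y)$. As in \cite{DW}, we take that part from the literature,
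here from Cuny \cite[Theorem~2.10, Corollary~2.12 and Lemma~2.13]{Cuny}. Let
$(Z_t)$ be stationary and ergodic, let $\M_t=\sigma(Z_s:s\le t)$, and let
$\xi_t=g((Z_{t+s})_{s\in\Z})$ be centered and square integrable. Suppose that
\begin{equation}\label{proj}
 \sum_{m\ge1}\frac{\|E(\xi_0\mid\M_{-m})\|_2+\|\xi_0-E(\xi_0\mid\M_m)\|_2}
 {\sqrt m}<\infty.
\end{equation}
Then the series $\sigma^2=\sum_{t\in\Z}E\xi_0\xi_t$ converges, and
\begin{equation}\label{lin}
 \limsup_{n\to\infty}\frac{\pm(\xi_1+\dots+\xi_n)}{\sqrt{2n\log\log n}}=\sigma
 \qquad\text{a.s.}
\end{equation}
We also use Davydov's inequality \cite{Dav}:
\[
 |\Cov(\zeta,\zeta')|\le
 C\alpha(\sigma(\zeta),\sigma(\zeta'))^{\delta/p}\|\zeta\|_p\|\zeta'\|_p.
\]

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $\xi_t=h_1(X_t)$, which is centered and in $L^p$. In cases (i) and (ii)
put $Z_t=X_t$. In every case $(Z_t)$ is strongly mixing, hence ergodic, and
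its strong mixing coefficients satisfy $\alpha(m)^{\delta/p}\le\rho(m)$. In
case (ii) this holds because $\kappa\le\delta/p$, by \eqref{kappa}. Since
$\rho$ is nonincreasing, \eqref{rho} gives $\rho(m)\le Cm^{\tau-2}$. By
Davydov's inequality,
\[
 \|E(\xi_0\mid\M_{-m})\|_2^2=\Cov\big(\xi_0,E(\xi_0\mid\M_{-m})\big)
 \le Cm^{\tau-2}.
\]
The other norm in \eqref{proj} is zero in cases (i) and (ii), and at most
$b_m$ in case (iii). As $\tau<1$, condition \eqref{proj} holds. We obtain
\eqref{lin}, and the convergence of the covariance series gives
$\Var(S_n)\sim\sigma^2n$.

Theorem~\ref{th1} shows that $n^{-3/2}Q_n\to0$, both in $L^2$ and a.s. By
\eqref{hoef}, the first convergence gives $\Var(T_n)\sim\sigma^2n^3$. The
second then gives
\[
 \frac{T_n}{\sqrt{2\Var(T_n)\log\log\Var(T_n)}}
 =\frac{(1+o(1))\,S_n}{\sigma\sqrt{2n\log\log n}}+o(1)\qquad\text{a.s.},
\]
and \eqref{lin} completes the proof.
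\end{proof}

\noindent\textbf{Remark.} One could read $P$-Lipschitz continuity more
narrowly, allowing in \eqref{lip} only the law $F\otimes F$ and the laws of
$(X_i,X_j)$ with $i<j$. The theorems remain true. The opposite order was used
only for the time reversal in case (ii), to get
\[
 \|H_{kl}-h_2(X_k,X_l^*)\|_q\le C\rho(c),\qquad k<j<l=j+c,
\]
where $X_l^*$ is independent of $(X_t)_{t\le j}$. To recover this bound, take
$X_k^*$ from Lemma~\ref{rep} with $s=k$ and $m=c$, so that
$\|H_{kl}-h_2(X_k^*,X_l)\|_q\le C\rho(c)$. Use the same cells for both
couplings. The pairs $(X_k^*,X_l)$ and $(X_k,X_l^*)$ have law $F\otimes F$. On
an event $B$ with $P(B^c)\le C\eta$, they lie in the same product of two cells
inside $[-u,u]^2$. Let $\bar h$ be the $F\otimes F$-average of $h_2$ on each
such product. Resampling the two arguments within their cells, one after the
other, gives
\[
 \iint_{[-u,u]^2}|h_2-\bar h|\,dF\,dF\le2L\varepsilon.
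\]
Hence $\Delta=h_2(X_k^*,X_l)-h_2(X_k,X_l^*)$ satisfies
$\|\Delta\one_B\|_1\le4L\varepsilon$, and \eqref{hol} applies.

\end{document}
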